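# DISTRIBUTION-FREE EFFICIENCY BOUNDS FOR THE HISTOGRAM-TYPE ESTIMATE OF THE RENEWAL FUNCTION

Claude

*Autonomous unpublished manuscript*

□ *The histogram-type estimate of Markovich and Krieger approximates the first $k$ terms of the renewal series by means of sums over disjoint blocks of $l$ observed interarrival times. It is much cheaper than Frees' minimum-variance estimate, which uses all subsets of the sample. We bound what is lost. If the interarrival time has a finite mean, the variance of the histogram-type estimate, integrated over all times, is at most $cl/(l-k+1)$ times that of Frees' estimate with the same $k$, where $c=5/2$. For unimodal distributions one can take $c=2$, and this value is the best possible. For a single term of the series, 2 is the best constant without unimodality. On a bounded interval no moment condition is needed: if $k/\log l\to\infty$, no estimate improves the integrated mean squared error by more than an absolute (but large) factor, in the local asymptotic minimax sense. At a single time point no such bound exists.*

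**Keywords** Brunn–Minkowski inequality; Relative efficiency; Renewal function; $U$-statistic.

**Mathematics Subject Classification** 62G05; 60K05; 60E15.

## 1. INTRODUCTION

The expected number of warranty claims, failures or packet arrivals up to a given time must often be estimated from one record of interarrival times. Let $\tau,\tau_1,\tau_2,\dots$ be positive i.i.d. random variables with distribution function (df) $F$, the interarrival-time distribution (itd). Put $S_n=\tau_1+\dots+\tau_n$ and $S_0=0$. The renewal function (rf) is

$$H(t)=\sum_{n=1}^\infty F^{*n}(t),\qquad F^{*n}(t)=\mathbb P\{S_n\le t\}.$$

Suppose that $\tau_1,\dots,\tau_l$ are observed, and write $S_I=\sum_{i\in I}\tau_i$. Frees (Refs.[3,4]) keeps $k\le l$ terms of the series and averages over all subsets of the sample:

$$H_l(t,k)=\sum_{n=1}^kF_l^{(n)}(t),\qquad F_l^{(n)}(t)=\binom ln^{-1}\sum_{|I|=n}\mathbf 1\{S_I\le t\}.\tag{1}$$

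The related estimate which inserts the empirical df into the whole series is studied in Refs.[6,13].

Markovich and Krieger (Ref.[10]) replace the $\binom ln$ subsets by the family $\mathcal B_n$ of the $l_n=[l/n]$ consecutive disjoint blocks of length $n$. Their histogram-type estimate

$$\widetilde H(t,k,l)=\sum_{n=1}^kF_{l_n}(t),\qquad F_{l_n}(t)=\frac1{l_n}\sum_{I\in\mathcal B_n}\mathbf 1\{S_I\le t\},\tag{2}$$

needs only $O(kl)$ operations. It has the same bias as (1) and a larger variance. They propose to make up for this by larger samples and a data-dependent $k$, and they compare the two estimates by simulation.

This leaves open how much larger the sample has to be. For general kernels, disjoint blocks can be arbitrarily inefficient compared with the complete $U$-statistic (see Refs.[1,9] for the variance formulas). One might therefore expect the loss in (2) to grow with $k$, or to be large for an unfavorable itd.

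We show that neither happens when the variance is integrated over time. For every itd with a finite mean, $\tfrac52l+k-1$ observations in (2) are at least as good as $l$ observations in (1). If the itd is also unimodal, $2l+k-1$ observations suffice, and the factor 2 cannot be lowered. On bounded intervals we obtain a lower bound for arbitrary estimates and arbitrary itds, with a much larger absolute constant.

These are worst-case efficiency bounds in the tradition of Hodges and Lehmann (Ref.[8]). We know of no earlier bound of this kind for (2). The closest result known to us is that of Gotsman and Linial (Ref.[5]): a $\pm1$-valued linear threshold function of independent fair signs has at least half of its Fourier weight in degrees zero and one. Here the summands have a general law, the threshold is integrated out, and covariances between overlapping sums of different lengths must be controlled too. Disjoint and overlapping blocks have also been compared for block maxima (Ref.[15]).

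Section 2 states an inequality for symmetrized sums and the efficiency bounds that follow from it. Section 3 gives two examples which limit any further improvement. Section 4 discusses what remains open. The proofs are collected in the Appendix.

## 2. EFFICIENCY OF THE HISTOGRAM-TYPE ESTIMATE

Our benchmark is

$$\sigma_k^2(t)=\operatorname{var}\sum_{n=1}^k nF^{*(n-1)}(t-\tau),\qquad \sigma^2(t)=\sigma^2_\infty(t).$$

The series converges, since

$$F^{*n}(t)\le e^{t}(\mathbb Ee^{-\tau})^n.\tag{3}$$

We use the following classical facts about $U$-statistics (Refs.[7,9]). If $\widehat H(t)$ is unbiased for $\sum_{n\le k}F^{*n}(t)$ under every itd, then

$$\operatorname{var}\widehat H(t)\ge\operatorname{var}H_l(t,k)\ge\sigma_k^2(t)/l.\tag{4}$$

For a single term,

$$n/4\ge l\operatorname{var}F_l^{(n)}(t)\ge n^2\operatorname{var}F^{*(n-1)}(t-\tau).\tag{5}$$

As $l\to\infty$ with $k$ and $n$ fixed, $l\operatorname{var}H_l(t,k)$ tends to $\sigma_k^2(t)$, and the middle term of (5) tends to the right-hand side.

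### 2.1. An Inequality for Symmetrized Sums

Let $(S_n')$ be an independent copy of $(S_n)$, and put

$$W_n=S_n-S_n',\qquad h_n(y)=\mathbb E(|W_n|-|y|)^+.$$

A df is called unimodal if it is convex to the left and concave to the right of some point. The exponential, Gamma, Weibull, lognormal and Pareto distributions simulated in Ref.[10] are all unimodal.

**Theorem 2.1.1.** *Let $\mathbb E\tau<\infty$ and $n\ge1$. The inequality*

$$h_n(y)\le c\,n\,\bigl(h_n(y)-h_{n-1}(y)\bigr)\tag{6}$$

*holds*

*(a) with $c=2$ for $y=0$;*

*(b) with $c=5/2$ for all $y$;*

*(c) with $c=2$ for all $y$, if $F$ is unimodal.*

Thus the last summand always contributes at least the fraction $1/(2n)$ of $\mathbb E|W_n|$. For normal summands the fraction is $1-\sqrt{1-1/n}\sim1/(2n)$.

Sharp lower bounds for the mean absolute deviation of a sum in terms of that of one summand are given in Ref.[11]. Our application needs a bound for each increment and at each level $y$. Part (a) is obtained by applying the Brunn–Minkowski inequality to level sets of the characteristic function. The geometric step is a form of the one-dimensional complemented Brunn–Minkowski inequality of Milman and Rotem (Ref.[12]), and we include its short proof.

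### 2.2. Comparison with Frees' Estimate

**Theorem 2.2.1.** *Let $\mathbb E\tau<\infty$ and $1\le k\le l$. Put $c=2$ if $F$ is unimodal and $c=5/2$ otherwise. Then*

$$\int_0^\infty\operatorname{var}\widetilde H(t,k,l)\,dt\le\frac c{l-k+1}\int_0^\infty\sigma_k^2(t)\,dt<\infty.\tag{7}$$

*For a single term, $1\le n\le l$, and without unimodality,*

$$\int_0^\infty\operatorname{var}F_{l_n}(t)\,dt\le\frac{2l}{l-n+1}\int_0^\infty\operatorname{var}F_l^{(n)}(t)\,dt.\tag{8}$$

Combining (7) with (4) gives the following lower bound.

**Corollary 2.2.1.** *Under the assumptions of Theorem 2.2.1, let $\widehat H$ be Frees' estimate (1), or any estimate based on $l$ observations which has the same expectation as (1) under every itd. Then, for every $l'\ge cl+k-1$,*

$$\int_0^\infty\operatorname{var}\widehat H(t)\,dt\ge\int_0^\infty\operatorname{var}\widetilde H(t,k,l')\,dt.$$

The two estimates have the same bias, so the difference of their variances is also the difference of their mean squared errors.

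### 2.3. Bounded Intervals and Arbitrary Estimates

We now fix an interval $[0,T]$ and drop all conditions on the itd.

**Theorem 2.3.1.** *There is an absolute constant $C$ such that, for every itd, every $0<T<\infty$ and all $1\le k\le l$,*

$$\int_0^T\operatorname{var}\widetilde H(t,k,l)\,dt\le\frac Cl\int_0^T\sigma^2(t)\,dt.$$

The proof gives $C<1.5\cdot10^7$. We have not tried to optimize this value. The point is that it depends neither on the itd nor on $T$.

For an itd $G$ with rf $H_G$, let

$$\mathrm{MISE}_G(\widehat H)=\mathbb E_G\int_0^T\bigl(\widehat H(t)-H_G(t)\bigr)^2dt.$$

**Corollary 2.3.1.** *Let $F$ be any itd, let $T,\varepsilon>0$, and let $k=k(l)\le l$ satisfy $k/\log l\to\infty$. Then every sequence of estimates $\widehat H_l$ based on $l$ observations satisfies*

$$\liminf_{l\to\infty}\ \sup_{G:\,|dG/dF-1|\le\varepsilon}l\,\mathrm{MISE}_G(\widehat H_l)\ \ge\ \frac1C\limsup_{l\to\infty}\,l\,\mathrm{MISE}_F\bigl(\widetilde H(\cdot,k,l)\bigr).$$

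The choices $k\sim l^\rho$ of Ref.[10] are covered.

## 3. A STUDY OF TWO EXAMPLES

The first example is a nearly periodic arrival stream. It shows that the factor 2 is needed, even if the number of terms is selected from the data separately for each $t$, as in the bootstrap method of Ref.[10].

**Theorem 3.1.** *Let $F$ be uniform on $[1,1+1/k]$ and let $T=k+1$. There are numbers $\beta_k$, with $\beta_k\to2$ as $k\to\infty$, such that every measurable rule $\hat k=\hat k(t,\tau_1,\dots,\tau_l)\in\{1,\dots,l\}$ satisfies*

$$\liminf_{l\to\infty}\frac{\mathrm{MISE}_F\bigl(\widetilde H(\cdot,\hat k,l)\bigr)}{\mathrm{MISE}_F\bigl(H_l(\cdot,k)\bigr)}\ge\beta_k.$$

*Moreover, no constant smaller than 2 is possible in (7), in (8) or in Theorem 2.3.1, even for unimodal itds.*

The second example shows that the integration over time cannot be omitted. Let $F$ be uniform on $[1,2]$, let $k\ge2$, and let $t=2+\varepsilon$ with $0<\varepsilon<1$. Only the term $n=2$ of (2) is random, and its mean is $p=\varepsilon^2/2$. Hence

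$$l\operatorname{var}\widetilde H(t,k,l)\ge2p(1-p)\ge\varepsilon^2/2,$$

whereas

$$\sigma_k^2(t)=\sigma^2(t)=4\operatorname{var}(1+\varepsilon-\tau)^+\le4\varepsilon^3/3.$$

The ratio is at least $3/(8\varepsilon)$. It is therefore unbounded in $t$ for one fixed unimodal itd.

## 4. CONCLUSIONS AND DISCUSSION

The histogram-type estimate discards almost all of the sums used by Frees. For itds with a finite mean, this costs asymptotically at most a factor $5/2$ in integrated variance, whatever the fixed number of terms. Among such itds, the worst-case asymptotic efficiency is exactly $1/2$ in the unimodal class. For the estimation of a single arrival-time df it is exactly $1/2$ without unimodality.

For comparison, the mean squared errors in Tables 6 and 8 of Ref.[10], summed over the five time points at $l=30$, have ratios of about 1.3 and 1.2.

Two constants remain undetermined. Without unimodality, we have shown only that the best constant in (7) lies in $[2,5/2]$. It would equal 2 if Theorem 2.1.1(c) held for every itd with a finite mean. The best constant in Theorem 2.3.1 is at least 2 and is presumably far below the value proved here.

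## APPENDIX

*Proof of Theorem* 2.1.1. Let $\xi$ be distributed as $W_1$ and independent of everything else. Put $Qf(y)=\mathbb Ef(y-\xi)$ and $q_j=h_{j+1}-h_j$. By symmetry, $h_n(y)=\mathbb E|W_n-y|-|y|$. Conditioning on $W_j$ gives

$$q_j(y)=\mathbb Eq_0(y-W_j)=Q^jq_0(y),\qquad h_n=q_0+Qh_{n-1}.\tag{9}$$

The function $q_0=h_1$ is even and nonnegative, and it is convex on $[0,\infty)$. The case $n=1$ is trivial, so let $n\ge2$.

Put $x(u)=|\mathbb Ee^{iu\tau}|^2\in[0,1]$. The classical formula $|w|=\frac2\pi\int_0^\infty(1-\cos uw)u^{-2}du$ yields

$$h_n(y)=\frac2\pi\int_0^\infty(1-x(u)^n)\cos(uy)\,\frac{du}{u^2}.$$

Therefore $D_n=2nq_{n-1}-h_n$ satisfies

$$D_n(y)=\frac2\pi\int_0^\infty g(x(u))\cos(uy)\frac{du}{u^2},\tag{10}$$

where

$$g(x)=(2n-1)x^{n-1}(1-x)+x^{n-1}-1.$$

*Part (a).* The function

$$\rho(u)=\sqrt{1-x(u)}=\bigl(\tfrac12\mathbb E|e^{iu\xi}-1|^2\bigr)^{1/2}$$

is continuous and subadditive, and $\rho(0)=0$. Let $\lambda(r,z)$ be the Lebesgue measure of $\{u\in[0,r]:\rho(u)>z\}$.

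The sets $K_i=\{u\in[0,r_i]:\rho(u)\le z_i\}$, $i=1,2$, are nonempty and compact. Their sum lies in $\{u\in[0,r_1+r_2]:\rho(u)\le z_1+z_2\}$. The Brunn–Minkowski inequality $|K_1+K_2|\ge|K_1|+|K_2|$ thus gives

$$\lambda(r_1+r_2,z_1+z_2)\le\lambda(r_1,z_1)+\lambda(r_2,z_2).$$

It follows that

$$A(z)=z^2\int_0^\infty\mathbf 1\{\rho(u)>z\}\frac{du}{u^2}=\int_0^\infty\frac{2\lambda(sz,z)}{s^3}\,ds$$

is subadditive in $z>0$. Put $B(z)=\int_0^zA(v)\,dv$. Integrating $A(z)\le A(v)+A(z-v)$ over $0<v<z$ gives

$$zA(z)\le2B(z).\tag{11}$$

Also,

$$\int_0^1\frac{A(z)}z\,dz=\frac12\int_0^\infty\rho(u)^2\frac{du}{u^2}=\frac\pi4\mathbb E|\xi|<\infty.$$

In particular, $B(z)/z\to0$ as $z\to0$.

Let $w(z)=(1-z^2)^{n-1}/z$. This function decreases on $(0,1]$, and $w(1)=0$. We have $g(1)=0$ and

$$\frac d{dz}g(1-z^2)=2nz(1-z^2)^{n-2}\bigl(1-(2n-1)z^2\bigr)=2nz^2\bigl(2w(z)+zw'(z)\bigr).$$

Apply Fubini's theorem in (10) and integrate by parts. The boundary terms $2Bw$ vanish, so

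$$D_n(0)=\frac{4n}\pi\int_0^1A\,(2w+zw')\,dz=\frac{4n}\pi\int_0^1(zA-2B)\,w'\,dz.$$

This is nonnegative by (11), which proves (a).

*Common steps for (b) and (c).* We use induction on $n$, with $c=5/2$ or $c=2$, respectively. By (9) and the induction hypothesis,

$$h_n\le q_0+c(n-1)q_{n-1}.\tag{12}$$

This proves (6) wherever $q_0(y)\le cq_{n-1}(y)$. In view of (a) and evenness, it remains to consider $y>0$ with

$$q_{n-1}(y)<q_0(y)/c.\tag{13}$$

Let $X=|W_{n-1}|$ have df $L$. Put $\varphi(a)=\min\{1,(2-a)^+\}$ and

$$\vartheta=\mathbb E(1-X/y)^+=\frac1y\int_0^yL(v)\,dv,\qquad\eta=\mathbb E\varphi(X/y).$$

We derive three estimates.

First, for $a\ge0$,

$$\tfrac12\bigl[q_0(y-ay)+q_0(y+ay)\bigr]\ge\varphi(a)q_0(y).$$

For $a\le1$ this is convexity, and for $a\ge2$ it is trivial. For $1<a<2$, convexity gives

$$q_0(y)\le\tfrac a2\,q_0((a-1)y)+\tfrac{2-a}2\,q_0((a+1)y),$$

so the average in question is at least $q_0(y)/a\ge(2-a)q_0(y)$. Taking $a=X/y$ and using (9), we get $q_{n-1}(y)\ge\eta q_0(y)$. Hence (13) implies

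$$\vartheta\le L(y)\le\eta<1/c.\tag{14}$$

Second, the maximum of $(2n-1)x^{n-1}(1-x)$ on $[0,1]$ is $(2-1/n)(1-1/n)^{n-1}$. Its logarithm equals

$$\log2-1+\sum_{j\ge1}\frac1{jn^j}\Bigl(\frac1{j+1}-\frac1{2^j}\Bigr),$$

which decreases in $n$. The maximum is therefore at most its value $3/4$ at $n=2$, and so $g(x)\le x^{n-1}-1/4$. Since

$$\frac2\pi\int_0^\infty\cos(uv)(1-\cos uy)\frac{du}{u^2}=(y-|v|)^+,$$

formula (10) yields

$$D_n(0)-D_n(y)\le y(\vartheta-1/4).\tag{15}$$

Third, for $a\ge0$,

$$(a-1)^+\ge\tfrac74-\tfrac52\varphi(a)+\tfrac34\cos(\pi a/2).$$

This is clear for $a\le1$. For $a\ge1$ it follows from $1-\cos(\pi b/2)\le4b/3$ with $b=|a-2|$. To check the latter, bound its left-hand side by $\pi^2b^2/8$ on $[0,1]$, by $1+\pi(b-1)/2$ on $[1,3/2]$, and by 2 beyond. Now

$$\mathbb E\cos\frac{\pi X}{2y}=x\Bigl(\frac\pi{2y}\Bigr)^{n-1}\ge0,$$

and consequently

$$h_n(y)\ge h_{n-1}(y)\ge y\bigl(\tfrac74-\tfrac52\eta\bigr).\tag{16}$$

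*Part (b).* By (14), $\vartheta\le\eta<2/5$. Part (a) and (15) give $D_n(y)\ge-3y/20$, while (16) gives $h_n(y)\ge3y/4$. Thus

$$\tfrac52nq_{n-1}(y)-h_n(y)=\tfrac54D_n(y)+\tfrac14h_n(y)\ge-\tfrac3{16}y+\tfrac3{16}y=0.$$

*Part (c).* If $\vartheta\le1/4$, the assertion follows from (a) and (15). Let $\vartheta>1/4$. With $c=2$, relations (12), (13), (14) and (16) give

$$nq_0(y)\ge h_n(y)\ge y/2.\tag{17}$$

By exchangeability and symmetry,

$$h_n(0)=n\mathbb E[\xi\operatorname{sgn}(W_{n-1}+\xi)]\le n\mathbb E\bigl[|\xi|L(|\xi|)\bigr].$$

Moreover, $q_{n-1}(0)=\mathbb E(|\xi|-X)^+=\mathbb E\int_0^{|\xi|}L(v)\,dv$. Hence

$$D_n(0)\ge n\mathbb E\Psi(|\xi|),\qquad\Psi(v)=2\int_0^vL(s)\,ds-vL(v).$$

We use three classical facts (Ref.[2], Chapter 1):

- the difference of two i.i.d. unimodal variables is unimodal (Hodges and Lehmann);
- convolutions of symmetric unimodal laws are unimodal (Wintner);
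- a symmetric unimodal law is a mixture of uniform laws on $[-a,a]$, $a\ge0$ (Khinchine).

Thus the law of $W_{n-1}$ is such a mixture. For the uniform law on $[-a,a]$ one finds $\Psi(v)=(v-a)^+$. So $\Psi$ is nonnegative and convex, with $\Psi(0)=0$. For $v\ge y$, (14) then gives

$$\Psi(v)\ge v\Psi(y)/y=v\bigl(2\vartheta-L(y)\bigr)\ge v(2\vartheta-1/2).$$

Since $\mathbb E[|\xi|;|\xi|\ge y]\ge q_0(y)$, we obtain from (17)

$$D_n(0)\ge(2\vartheta-1/2)\,nq_0(y)\ge y(\vartheta-1/4).$$

By (15), $D_n(y)\ge0$. This completes the induction. □

*Proof of Theorem* 2.2.1. For integers $a,b\ge0$ let

$$K_{a,b}(t)=\operatorname{cov}\bigl(F^{*a}(t-\tau),F^{*b}(t-\tau)\bigr),\qquad e(a,b)=\int_0^\infty K_{a,b}(t)\,dt.$$

The function $K_{a,b}$ vanishes for $t<0$. It is nonnegative, because both arguments of the covariance are nonincreasing in $\tau$. By definition,

$$\int_0^\infty\sigma_k^2(t)\,dt=\sum_{n,m=1}^knm\,e(n-1,m-1).\tag{18}$$

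Let $\tau,\tau'$ be independent interarrival times, independent of both walks. Then

$$K_{a,b}(t)=\mathbb P\{\max(S_a+\tau,S_b'+\tau)\le t\}-\mathbb P\{\max(S_a+\tau,S_b'+\tau')\le t\}.$$

Integrate over $t$ and use $\max(v,v')=(v+v'+|v-v'|)/2$. For $a\le b$ this gives

$$e(a,b)=\tfrac12\bigl(\mathbb E|S_{a+1}-S'_{b+1}|-\mathbb E|S_a-S_b'|\bigr)=\tfrac12\mathbb Eq_a(S_{b-a})<\infty.\tag{19}$$

For $1\le r\le a+1$, Theorem 2.1.1 and (9) yield

$$\sum_{j=0}^{r-1}q_{a-j}=Q^{a+1-r}h_r\le cr\,Q^{a+1-r}q_{r-1}=cr\,q_a.$$

By (19) and the symmetry of $e$, it follows that

$$\sum_{j=0}^{r-1}e(a-j,b-j)\le cr\,e(a,b),\qquad r\le\min(a,b)+1.\tag{20}$$

Now let $|I|=n$, $|J|=m$ and $|I\cap J|=r$. Given the $r$ common observations, $S_I$ and $S_J$ are independent. Reveal these observations one at a time. Orthogonality of the martingale increments gives

$$\operatorname{cov}\bigl(\mathbf 1\{S_I\le t\},\mathbf 1\{S_J\le t\}\bigr)=\sum_{j=0}^{r-1}\mathbb EK_{n-1-j,\,m-1-j}(t-S_j).\tag{21}$$

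By (20), the integral of (21) over $t$ is at most $c\,|I\cap J|\,e(n-1,m-1)$. The sum of $|I\cap J|$ over $I\in\mathcal B_n$ and $J\in\mathcal B_m$ is $\min(nl_n,ml_m)$. Hence

$$\int_0^\infty\operatorname{cov}\bigl(F_{l_n}(t),F_{l_m}(t)\bigr)dt\le\frac{c\,nm\,e(n-1,m-1)}{\max(nl_n,ml_m)}.$$

Since $nl_n\ge l-n+1\ge l-k+1$, summation and (18) prove (7).

For a single term, Theorem 2.1.1(a) suffices:

$$\int_0^\infty\operatorname{var}F_{l_n}(t)\,dt=\frac1{l_n}\int_0^\infty F^{*n}(1-F^{*n})\,dt=\frac{h_n(0)}{2l_n}\le\frac{2n^2e(n-1,n-1)}{nl_n}.$$

Together with (5), this proves (8). □

*Proof of Theorem* 2.3.1. Replacing $\tau$ by $\min(\tau,T)$ changes neither integrand for $t<T$. So assume $\tau\le T$.

For locally finite measures $\mu,\nu$ on $[0,\infty)$, write $\mu(t)=\mu([0,t])$ and

$$\langle\mu,\nu\rangle_T=\int_0^T\operatorname{cov}\bigl(\mu(t-\tau),\nu(t-\tau)\bigr)dt\ge0.$$

Let $\|\cdot\|_T$ be the associated seminorm, and let $\|\cdot\|$ be the one obtained by integrating over $[0,\infty)$. Both increase with the measure. The second is invariant under shifts, so Minkowski's inequality gives $\|\pi*\mu\|\le\pi([0,\infty))\|\mu\|$ for every finite measure $\pi$. Put

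$$U=\sum_{a\ge0}F^{*a},\quad R=\sum_{a\ge0}(a+1)F^{*a},\quad p_j=\mathbb P\{S_j<T\},\quad u=\sum_{j\ge0}p_j.$$

Then $\|R\|_T^2=\int_0^T\sigma^2(t)\,dt$. Since $p_{i+j}\le p_ip_j$, we also have $\sum_j(j+1)p_j\le u^2$.

*Step 1: a bound for the variance.* At most $l_n+l_m$ pairs in $\mathcal B_n\times\mathcal B_m$ intersect, because each intersection starts at the left end of a block. Also $1/l_n\le2n/l$. Use (21) and substitute $n=a+j+1$, $m=b+j+1$:

$$\begin{aligned}
l\int_0^T\operatorname{var}\widetilde H(t,k,l)\,dt&\le2\sum_{j,a,b\ge0}(a+b+2+2j)\,p_j\langle F^{*a},F^{*b}\rangle_T\\
&\le4u\|U\|_T\|R\|_T+4u^2\|U\|_T^2.
\end{aligned}$$

Let $N=[u/144]$. We shall prove

$$\|U\|_T\le13\|R\|_T/(N+1).\tag{22}$$

This gives $u\|U\|_T\le1872\|R\|_T$, and hence the theorem with $C=4\cdot1872\cdot1873$.

For $N=0$, (22) follows from $U\le R$. Let $N\ge1$. The first index $j$ with $S_j\ge T$ has mean $u$, and at that index $S_j\le2T$. Wald's identity gives $\mathbb E\tau\le2T/u$. By Markov's inequality,

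$$\mathbb P\{S_{3N}>T/2\}\le1/12,\qquad\mathbb P\{\tau>T/4\}\le1/18.\tag{23}$$

*Step 2: early terms are controlled by later ones.* Put

$$V=\sum_{0\le a<N}F^{*a},\qquad Z=\sum_{N\le a<3N}F^{*a}.$$

Both have finite seminorm by (19). For $0\le d<N$, apply (20) with $r=a+1$ and $c=5/2$:

$$\sum_{a=N}^{2N}e(a,a+d)\ge\frac25\sum_{a=N}^{2N}\frac1{a+1}\sum_{0\le i<N-d}e(i,i+d)\ge\frac14\sum_{0\le i<N-d}e(i,i+d).$$

Here we used $\frac25\log2>\frac14$. Summing over the diagonals gives $\|Z\|\ge\|V\|/2$.

*Step 3: restriction to $[0,T]$.* Let $Z_0$ and $Z_1$ be the restrictions of $Z$ to $[0,T/2]$ and $(T/2,\infty)$. Let $\pi$ be the law of the first arrival time exceeding $T/2$, restricted to the event that its index is less than $3N$. By the strong Markov property,

$$Z_1\le\pi*\sum_{0\le a<3N}F^{*a}=\pi*(F^{*0}+F^{*N}+F^{*2N})*V.$$

Hence $\|Z_1\|\le\|V\|/4$ by (23). With Step 2, this gives $\|Z_0\|\ge\|V\|/4$.

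Let $z$ be the mass of $Z_0$, and let $p=\mathbb P\{\tau>T/2\}$. We have $Z_0(t-\tau)=z$ unless $\tau>t-T/2$. Since $\tau\le T$,

$$\|Z_0\|^2-\|Z_0\|_T^2\le z^2\int_T^\infty\mathbb P\{\tau>t-T/2\}\,dt\le z^2pT/2.$$

The function $\Delta(t)=Z_0(t-T/4)-Z_0(t-T/2)$ is supported in $[T/4,T]$ and has integral $zT/4$. By the Cauchy–Schwarz inequality, $\int\Delta^2\,dt\ge z^2T/12$. Comparing two independent copies of $\tau$ gives

$$\operatorname{var}Z_0(t-\tau)\ge p\,\mathbb P\{\tau\le T/4\}\,\Delta(t)^2.$$

Thus $\|Z_0\|_T^2\ge z^2pT/16$ by (23), and therefore $\|Z_0\|\le3\|Z_0\|_T$.

Finally, $Z_0\le R/(N+1)$ and $U\le V+R/(N+1)$. Hence

$$\|U\|_T\le\|V\|+\frac{\|R\|_T}{N+1}\le12\|Z_0\|_T+\frac{\|R\|_T}{N+1}\le\frac{13\|R\|_T}{N+1},$$

which is (22). □

*Proof of Corollary* 2.3.1. By (3), the squared bias of (2) is $o(1/l)$ uniformly on $[0,T]$. By Theorem 2.3.1, the right-hand side of the assertion is at most $\int_0^T\sigma^2(t)\,dt$. We check that this integral is a lower bound for the left-hand side.

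We use the local asymptotic minimax theorem (Ref.[14], Theorem 8.11) in the following form. Suppose that a model with a finite-dimensional parameter $s$ is differentiable in quadratic mean at $0$, with identity information matrix. Suppose that a vector $\chi(s)$ has Jacobian $M$ at $0$. Then, for all estimates $\hat\chi_l$ and all $\delta>0$,

$$\liminf_{l\to\infty}\sup_{|s|<\delta}l\,\mathbb E_s|\hat\chi_l-\chi(s)|^2\ge\sum_{i,j}M_{ij}^2.$$

Take finitely many bounded, centered, orthonormal functions $g_j\in L^2(F)$, and finitely many orthonormal functions $f_i\in L^2[0,T]$. Put

$$dG_s=\Bigl(1+\sum_js_jg_j\Bigr)dF,\qquad\chi_i(s)=\int_0^Tf_i(t)H_{G_s}(t)\,dt.$$

For small $s$, this model satisfies the hypotheses and $|dG_s/dF-1|\le\varepsilon$. Termwise differentiation is justified by (3) and gives

$$M_{ij}=\int_0^Tf_i(t)\,\mathbb E\Bigl[g_j(\tau)\sum_{n\ge1}nF^{*(n-1)}(t-\tau)\Bigr]dt.$$

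By Bessel's inequality, the left-hand side of the assertion is at least $\sum M_{ij}^2$. Let the two systems increase to orthonormal bases of the centered subspace of $L^2(F)$ and of $L^2[0,T]$. By Parseval's identity, the sum tends to $\int_0^T\sigma^2(t)\,dt$. □

*Proof of Theorem* 3.1. A sum of $n\le k$ observations lies in $[n,n+1]$, and a longer sum is at least $T$. Hence, for $t\in(n,n+1)$ with $1\le n\le k$, only the $n$th terms of (1) and (2) are random, and $H(t)=n-1+F^{*n}(t)$. In particular, Frees' estimate is unbiased on $[0,T)$.

Put $a_n=\mathbb E|W_n|$. By (5), bounded convergence and (19),

$$l\,\mathrm{MISE}_F(H_l(\cdot,k))\to\int_0^T\sigma^2\,dt=\int_0^\infty\sigma_k^2\,dt=\frac12\sum_{n=1}^kn^2(a_n-a_{n-1}).\tag{24}$$

Fix $t\in(n,n+1)$ and put $p=F^{*n}(t)>0$. If $\hat k\ge n$, the error of $\widetilde H(t,\hat k,l)$ is $F_{l_n}(t)-p$. Otherwise its absolute value is at least $p$. The squared error is therefore at least $\min\{(F_{l_n}(t)-p)^2,p^2\}$. The central limit theorem and Fatou's lemma give

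$$\liminf_{l\to\infty}l\,\mathrm{MISE}_F(\widetilde H(\cdot,\hat k,l))\ge\sum_{n=1}^kn\int_0^\infty F^{*n}(1-F^{*n})\,dt=\frac12\sum_{n=1}^kna_n.\tag{25}$$

Let $\beta_k$ be the ratio of the right-hand sides of (25) and (24). We have $a_n=\alpha_n/k$, where $\alpha_n$ is the corresponding quantity for the uniform law on $[0,1]$. By the central limit theorem and uniform integrability, $\alpha_n\sim\gamma\sqrt n$ for some $\gamma>0$. Summation by parts gives

$$\beta_k=\frac{\sum_{n\le k}n\alpha_n}{k^2\alpha_k-\sum_{n<k}(2n+1)\alpha_n}\longrightarrow\frac{2/5}{1-4/5}=2.$$

Taking $\hat k=k$ shows that the constants in (7) and in Theorem 2.3.1 must be at least $\beta_k$ for every $k$, and so at least 2. If (8) held with a constant $c'$ in place of 2, letting $l\to\infty$ would give $na_n\le c'n^2(a_n-a_{n-1})$ for every $n$. Then $\beta_k\le c'$ for all $k$, so $c'\ge2$. □

## REFERENCES

1. Blom, G. Some properties of incomplete $U$-statistics. Biometrika **1976**, *63*, 573–580.
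2. Dharmadhikari, S.; Joag-Dev, K. *Unimodality, Convexity, and Applications*; Academic Press: Boston, 1988.
3. Frees, E.W. Warranty analysis and renewal function estimation. Nav. Res. Logist. Quart. **1986**, *33*, 361–372.
4. Frees, E.W. Nonparametric renewal function estimation. Ann. Statist. **1986**, *14*, 1366–1378.
5. Gotsman, C.; Linial, N. Spectral properties of threshold functions. Combinatorica **1994**, *14*, 35–50.
6. Grübel, R.; Pitts, S.M. Nonparametric estimation in renewal theory I: the empirical renewal function. Ann. Statist. **1993**, *21*, 1431–1451.
7. Halmos, P.R. The theory of unbiased estimation. Ann. Math. Statist. **1946**, *17*, 34–43.
8. Hodges, J.L.; Lehmann, E.L. The efficiency of some nonparametric competitors of the $t$-test. Ann. Math. Statist. **1956**, *27*, 324–335.
9. Hoeffding, W. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. **1948**, *19*, 293–325.
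10. Markovich, N.M.; Krieger, U.R. Nonparametric estimation of the renewal function by empirical data. Stochastic Models **2006**, *22*, 175–199.
11. Mattner, L. Mean absolute deviations of sample means and minimally concentrated binomials. Ann. Probab. **2003**, *31*, 914–925.
12. Milman, E.; Rotem, L. Complemented Brunn–Minkowski inequalities and isoperimetry for homogeneous and non-homogeneous measures. Adv. Math. **2014**, *262*, 867–908.
13. Schneider, H.; Lin, B.-S.; O'Cinneide, C. Comparison of nonparametric estimators for the renewal function. Appl. Statist. **1990**, *39*, 55–61.
14. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, 1998.
15. Zou, N.; Volgushev, S.; Bücher, A. Multiple block sizes and overlapping blocks for multivariate time series extremes. Ann. Statist. **2021**, *49*, 295–320.
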